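# Generalized random mean field models with dependent sub-Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field models of Hopfield type with $N$ bounded spins and $M\sim\alpha N$ patterns, for any $\alpha>0$. The vectors $\xi_i\in\mathbb R^M$ that the patterns form at the sites are assumed i.i.d., with uniformly sub-Gaussian one-dimensional marginals. The dependence between patterns is otherwise arbitrary. We prove 1) a central limit theorem with no exceptional directions: the unit ball is covered by $e^{o(M)}$ cells, on each of which the process $z\mapsto(\xi_i,z)$ is close to a finite Gaussian mixture plus a single random variable; 2) that for every convex Lipschitz potential the free energy is asymptotically the largest of the free energies of these simpler models; and 3) for Ising spins, a variational formula of Parisi type for it. If quadratic forms in $\xi_i$ concentrate, the free energy of the Hopfield Hamiltonian is that of Gaussian patterns in one optimally chosen random field.

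**Contents**

1. Introduction
2. Models and results
3. Bounds on the norms of cumulant tensors
4. The central limit theorem in all directions
5. Transfer to Gaussian patterns
6. The Hopfield Hamiltonian
7. Concavity and the variational formula

## 1. Introduction

The solution of the Hopfield model by Amit, Gutfreund and Sompolinsky [AGS] rests on a picture of the local field. A few condensed patterns produce a signal that remembers their distribution, and all the others produce Gaussian noise. Bovier and Gayrard [BG] placed the model in the much larger class of *generalized random mean field models*, where the Hamiltonian is a convex function of $M$ random linear order parameters. Their examples include semantically correlated patterns, which are independent from site to site but depend on each other. Their transfer principle passes to the dual variable and covers its range by small balls. The number of balls is exponential in $M$, so the method is sharp only as $\alpha=M/N$ tends to zero.

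For independent patterns, the free energy at positive load has now been found. Gaussian patterns are treated in [CCM1]. Ali, Boursier, Chen, Ho, Issa and Mourrat [ABCHIM] solved the Bernoulli case by showing that all but finitely many patterns may be replaced by Gaussian ones; see also [BD]. These works belong to a series of advances on non-convex spin glasses [CIM, BM, BCHIM, CCM2].

That reduction uses the coordinates of $\mathbb R^M$: a linear combination of independent variables is nearly Gaussian unless a few coefficients are large. For dependent patterns there are no preferred coordinates, and it is not clear what "condensed" should mean. The theorems of Sudakov [Su] and of Diaconis and Freedman [DF] say that most marginals of a high-dimensional vector are close to Gaussian mixtures. But they leave out a set of directions of small measure, and a Gibbs measure may well live on that set. The universality theorems of high-dimensional statistics therefore assume a central limit theorem on the whole parameter set [MS, DSKLZ], or verify one for a specific model [HL]. Failures of universality, and corrections to it, have been worked out for particular laws [ML, WHLFM].

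We show that a version of the picture of [AGS] holds for *every* sub-Gaussian law. The sites are sorted into finitely many types. The dual variable then splits into a condensed part, which takes subexponentially many values, and a remainder, which is Gaussian given the type. The covering argument of [BG] becomes sharp at every load when it is applied to the condensed part alone. The remainder is a Gaussian spin glass, which can be solved.

The main new point is that the conditional cumulants of order at least three automatically have gradients of low complexity, in the sense of Chatterjee and Dembo [CD] and Eldan [E]. We deduce this from Latała's estimates for Gaussian chaoses [L]. The cells are then built by a greedy algorithm in the style of Frieze and Kannan [FK]. Our treatment of the Gaussian model follows the concavity method of [BCHIM], with a partition argument replacing the symmetry that the dual variable lacks.

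Section 2 states the results. Section 3 contains the estimates on cumulants, and Section 4 the central limit theorem. Section 5 transfers it to free energies. Section 6 treats the Hopfield Hamiltonian and Section 7 proves the variational formula.

We do not discuss dependence between sites, or patterns whose second moment matrix has a diverging norm. We study free energies and not Gibbs measures. Since the law of the patterns and the potential may depend on $N$ in any way, no limit need exist, and our formulas are asymptotic equalities.

## 2. Models and results

### 2.1. Definition of the models

We write $(x,y)$ and $|x|$ for the Euclidean scalar product and norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^M$. The operator norm is $\|A\|$ and the Hilbert–Schmidt norm is $\|A\|_2$.

Let $M/N\to\alpha\in(0,\infty)$. Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\mathbb R^M$. Our standing hypothesis is that, for a constant $K$ independent of $N$,

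$$\mathbb E\exp\big((\xi,z)^2/K^2\big)\le 2\qquad\text{for all }z\in\mathbb B.\tag{H}$$

Let $\mathbb E_\sigma$ be the expectation for an arbitrary a priori probability measure on $[-1,1]^N$. A generalized random mean field model has the free energy

$$F_N=\frac1N\ln\mathbb E_\sigma\, e^{NE(m(\sigma))},\qquad m(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i,\tag{2.1}$$

where $E:\mathbb R^M\to\mathbb R$ is convex. The temperature is absorbed in $E$. We take $E$ to be $1$-Lipschitz, since any other Lipschitz constant can be absorbed in $K$. In terms of the convex conjugate $E^*$,

$$NE(m(\sigma))=\sup_{z\in\mathbb B}\Big\{\sum_i\sigma_i(\xi_i,z)-NE^*(z)\Big\}.$$

It costs nothing to be more general. Let $U(s,t)$ be continuous and $1$-Lipschitz in $t$, with $U(s,0)=0$. For $A\subset\mathbb B$, let $\mathcal M_A$ be one of the two operations

$$\mathcal M_A(f)=\sup_{z\in A}\{f(z)-NV(z)\},\qquad\mathcal M_A(f)=\ln\int_Ae^{f}\,d\nu .$$

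Here $V$ is bounded below and not identically $+\infty$, and $\nu$ is a non-zero finite measure on $\mathbb B$. We put

$$F_N(A)=\frac1N\ln\mathbb E_\sigma\exp\mathcal M_A\Big(\sum_iU\big(\sigma_i,(\xi_i,\cdot)\big)\Big),\qquad F_N=F_N(\mathbb B).\tag{2.2}$$

The model (2.1) is the case $U(s,t)=st$, $V=E^*$. Sets $A$ with $\mathcal M_A\equiv-\infty$ are ignored throughout.

### 2.2. Types and cells

A *$J$-typing* is a measurable function $c=c(\xi)$ with finitely many values $j$, each taken with probability $\pi_j\ge1/J$. Let $\kappa_k^j$ be the $k$-th cumulant tensor of $\xi$ given $c=j$, viewed as a symmetric $k$-linear form. Write $\Sigma_j$ for the covariance matrix $\kappa_2^j$. Let $g$ be a vector which, given $\xi$, is centered Gaussian with covariance $\Sigma_{c(\xi)}$.

**Definition 2.1.** Let $n\in\mathbb N$ and $|x|\le2$. The *cell* $A_n(x)$ is the set of $z\in\mathbb B$ such that $y=z-x$ satisfies

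$$\mathbb E|\kappa_1^c(y)|\le\frac1n,\qquad\mathbb E|\kappa_2^c(y,x)|\le\frac1n,\qquad\mathbb E|\kappa_k^c(y,z_2,\dots,z_k)|\le\frac1n\tag{2.3}$$

for all $3\le k\le n$ and all $z_2,\dots,z_k\in\mathbb B$. The typing is *$n$-regular* if $\mathbb B$ is covered by at most $e^{M/n}$ cells.

Cells are closed and convex. We say that *quadratic forms concentrate* along a sequence of laws if

$$\sup_{\|A\|\le1}\operatorname{Var}\,(\xi,A\xi)=o(M^2).\tag{Q}$$

This is the condition under which Bai and Zhou [BZ] proved the Marchenko–Pastur law.

**Theorem 2.2.** *Assume (H).*

*(i) For every $n$ there are $J$ and $M_0$, depending only on $K$ and $n$, such that an $n$-regular $J$-typing exists whenever $M\ge M_0$.*

*(ii) For every $\ell$ there is a sequence $\varepsilon_n\to0$, depending only on $K$ and $\ell$, with the following property. For every typing, every $|x|\le 2$, all $z^1,\dots,z^\ell\in A_n(x)$ and every $1$-Lipschitz $\phi:\mathbb R^\ell\to[-1,1]$,*

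$$\Big|\mathbb E\,\phi\Big(\big((\xi,z^l)\big)_{l\le\ell}\Big)-\mathbb E\,\phi\Big(\big((\xi,x)+(g,z^l-x)\big)_{l\le\ell}\Big)\Big|\le\varepsilon_n.$$

*(iii) A sequence of laws satisfies (Q) if and only if, for every $n$, the typing with a single type is $n$-regular for all large $M$.*

### 2.3. The free energy

Let $(\xi_i,g_i)$ be independent copies of $(\xi,g)$, and define

$$F_N^\circ(x,A)=\frac1N\,\mathbb E\ln\mathbb E_\sigma\exp\mathcal M_A\Big(\sum_iU\big(\sigma_i,(\xi_i,x)+(g_i,\cdot-x)\big)\Big).$$

The law of $\xi$ enters this model only through the matrices $\Sigma_j$ and the joint law of $c$ and the scalar $(\xi,x)$.

**Theorem 2.3.** *Assume (H). For every $\epsilon>0$ there is $n_0=n_0(\epsilon,K,\alpha)$ such that, for all $n\ge n_0$, all $J$ and all large enough $N$, every $n$-regular $J$-typing satisfies*

$$\mathbb E\,\Big|F_N-\sup_{|x|\le2}F_N^\circ\big(x,A_n(x)\big)\Big|\le\epsilon.$$

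*The threshold for $N$ does not depend on the law of $\xi$, the a priori measure, $U$, $V$ or $\nu$.*

For the Hopfield Hamiltonian under (Q), the cells disappear. Let $\Sigma$ be the covariance of $\xi$. Define its *bulk* $\Sigma^\tau$ by rounding the eigenvalues down to multiples of $\tau$, and then replacing by zero those whose multiplicity is less than $\tau^2M$. With $g_i$ i.i.d. $\mathcal N(0,\Sigma^\tau)$, independent of the patterns, put

$$G_N^\tau(x)=\frac1N\,\mathbb E\ln\mathbb E_\sigma\exp\Big(\sum_i\sigma_i(\xi_i,x)+\frac\beta{2N}\Big|\sum_i\sigma_ig_i\Big|^2\Big).$$

**Theorem 2.4.** *Assume (H) and (Q), and let $F_N$ be given by (2.1) with $E(m)=\frac\beta2|m|^2$. For all $\alpha,\beta>0$,*

$$\lim_{\tau\downarrow0}\ \limsup_{N\uparrow\infty}\ \mathbb E\,\Big|F_N-\sup_{x\in\mathbb R^M}\Big\{G_N^\tau(x)-\frac{|x|^2}{2\beta}\Big\}\Big|=0.$$

Thus the free energy sees only the bulk spectrum of $\Sigma$ and the one-dimensional marginals of $\xi$.

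To state the general formula we need the Parisi functional. A *path* is a smooth non-decreasing function on $[0,1]$, with scalar or symmetric matrix values, that vanishes at $0$. For a path $\Gamma$ and a Lipschitz function $f$, set

$$\mathsf P_\Gamma f=\sup_v\,\mathbb E\Big[f\Big(\int_0^1\sqrt{\Gamma'(u)}\,(dW_u+v_u\,du)\Big)-\int_0^1\frac{|v_u|^2}{2u}\,du\Big].\tag{2.4}$$

Here $W$ is a Brownian motion and $v$ is adapted. Equivalently (see [AC]), $\mathsf P_\Gamma f=\Phi(0,0)$, where

$$\partial_u\Phi+\tfrac12\operatorname{tr}\big[\Gamma'(u)\big(\nabla^2\Phi+u\,\nabla\Phi\,\nabla\Phi^T\big)\big]=0,\qquad\Phi(1,\cdot)=f.\tag{2.5}$$

For $a\in[-1,1]$ and a scalar path $q$, let

$$\varphi_a(q)=\inf_{h\in\mathbb R}\{\mathsf P_q\ln\cosh(h+\cdot)-ha\}-\tfrac12q(1).$$

For $B\subset\mathbb B$ and scalar paths $\mathbf r=(r_j)$, let

$$E_{x,B}(m)=\sup_{z\in B}\{(z-x,m)-E^*(z)\},\qquad\Gamma_{\mathbf r}=\frac1N\sum_j\pi_jr_j\Sigma_j.$$

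With $[\mathbf q,\mathbf r]=\sum_j\pi_j\int_0^1q_jr_j\,du$, define

$$\mathcal P(x,B)=\sup_a\,\inf_{\mathbf r}\,\sup_{\mathbf q}\Big\{\mathbb E\big[a(\xi)(\xi,x)+\varphi_{a(\xi)}(q_c)\big]+\frac12[\mathbf q,\mathbf r]+\frac1N\mathsf P_{\Gamma_{\mathbf r}}(NE_{x,B})\Big\}.$$

Here $a$ runs over measurable functions with values in $[-1,1]$. The paths satisfy $r_j(1)=1$ and $q_j(1)\le\bar q:=9\max_j\|\Sigma_j\|$.

**Theorem 2.5.** *Assume (H). Consider (2.1) with the uniform measure on $\{-1,1\}^N$ and a convex $1$-Lipschitz $E$. With the same quantifiers as in Theorem 2.3,*

$$\mathbb E\,\Big|F_N-\sup_{|x|\le2}\ \inf_{\mathcal B}\ \max_{B\in\mathcal B}\ \mathcal P(x,B)\Big|\le\epsilon,$$

*where $\mathcal B$ runs over the partitions of $A_n(x)$ into at most $N^2$ sets.*

The formula is deterministic and contains no random matrix. Like the potential itself, it lives in dimension $M$.

### 2.4. Examples

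*Patterns.* Independent centered uniformly bounded coordinates satisfy (H) and (Q). So do centered images of Gaussian vectors under maps with bounded Lipschitz constant. Hypothesis (H) also survives arbitrary mixing, and conditioning on any event whose probability is bounded below.

*Potentials.* Under (H), $|m(\sigma)|$ is bounded uniformly in $\sigma$ with probability tending to one. Hence Theorems 2.3 and 2.5 apply, in probability, to the Hopfield potential and to the potentials $\frac\beta p\|m\|_p^p$, $p>2$, of [BG], once these are modified outside a ball.

*Learning.* If $U$ does not depend on the spin, (2.2) is a perceptron free energy or, up to sign, a minimal penalized empirical risk. The loss need not be convex. Binary labels are included, because multiplying $\xi$ by any random sign preserves (H).

**Remark.** No ingredient of Theorem 2.2 is superfluous.

- For Bernoulli patterns the term $(\xi,x)$ is needed, and with a single type the $M$ coordinate vectors lie in different cells once $n\ge 4$.
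- For a standard Gaussian vector times an independent, bounded, non-constant positive scalar, several types are needed, by (iii).
- Bounded second moments cannot replace (H). Let $\xi$ be uniform on the vectors $\pm\sqrt M e_\mu$. In any cover of $\mathbb B$ by $e^{o(M)}$ sets, some set contains points $z,z'\in\{\pm M^{-1/2}\}^M$ that differ in at least $M/4$ coordinates. Then $(\xi,z-z')\in\{0,\pm2\}$ is far from every mixture of centered Gaussians.

## 3. Bounds on the norms of cumulant tensors

In this section constants depend only on $K$ and on the orders of the moments and tensors involved. By (H) and Minkowski's inequality, for every linear map $A$ and an independent copy $\xi'$,

$$\big\||A\xi|\big\|_{L^p}\le C\|A\|_2,\qquad\|(\xi,\xi')\|_{L^p}\le C\sqrt M.\tag{3.1}$$

We first show that only boundedly many quadratic forms can fluctuate. Define the *defect* of a typing by

$$\Delta(c)=M^{-1/2}\sup_{\|A\|_2\le1}\big\|(\xi,A\xi)-\mathbb E[(\xi,A\xi)\mid c]\big\|_{L^2}.$$

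**Lemma 3.1.** *For every $\delta>0$ there is a $J$-typing with $\Delta(c)\le3\delta$, where $J=J(K,\delta)$. Under (Q), the defect of the single type tends to zero.*

**Proof.** Regard $Y=\xi\xi^T/\sqrt M$ as a vector in the Euclidean space of matrices. By (3.1), its second moment operator satisfies

$$\|\mathbb E\,Y\otimes Y\|_2^2=M^{-2}\,\mathbb E(\xi,\xi')^4\le C.$$

So it has $d\le C\delta^{-4}$ eigenvalues larger than $\delta^2$. Let $A_1,\dots,A_d$ be corresponding orthonormal eigenvectors. If $A$ is orthogonal to them and $\|A\|_2\le1$, then $\|(A,Y)\|_{L^2}\le\delta$.

Since $|(A_l,Y)|\le|\xi||A_l\xi|/\sqrt M$, these $d$ variables are bounded in $L^4$. Round each of them to a fixed finite grid, with $L^2$-error at most $\delta/\sqrt d$, and let $c$ be the list of rounded values. Then for $\|A\|_2\le1$, the variable $(A,Y)$ is within $2\delta$ in $L^2$ of a function of $c$ bounded by $C(\delta)$. Merge all values of probability less than $1/J$ into the most likely one. For $J$ large this adds an error of at most $\delta$. The first claim follows, because conditional expectation is the best approximation in $L^2$.

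For the second claim we may take $A$ symmetric. Split it according to whether its eigenvalues exceed $L/\sqrt M$ in modulus. The small part contributes $o(1)$ to $\Delta$, by (Q). The large part has trace norm at most $\sqrt M/L$ and contributes at most $C/L$. Let $L\uparrow\infty$. ∎

For a tensor $T$ of order $k$ and a partition $\mathcal I$ of $\{1,\dots,k\}$, let

$$\|T\|_{\mathcal I}=\sup\Big\{\Big(T,\bigotimes_{I\in\mathcal I}A_I\Big):\ \|A_I\|_2\le1\Big\},$$

where $A_I$ is a tensor in the indices belonging to $I$. The next estimate is the heart of the paper.

**Proposition 3.2.** *Let $c$ be a $J$-typing, let $s(c)\in\{-1,1\}$, and let $T=\mathbb E[s(c)\kappa_k^c]$ with $k\ge3$. If all blocks of $\mathcal I$ are singletons, then $\|T\|_{\mathcal I}\le C$. For every other partition,*

$$\|T\|_{\mathcal I}\le C\,\Delta'\,M^{(k-|\mathcal I|)/2},\qquad\Delta'=\Delta(c)+M^{-1/4}+JM^{-1/2}.$$

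**Proof.** Given $c$, let $\xi^1,\dots,\xi^k$ be independent samples of the conditional law. Each of them has the law of $\xi$. The formula for cumulants in terms of moments reads

$$\kappa_k^c=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\ \mathbb E\big[\xi^{\mathcal Q(1)}\otimes\dots\otimes\xi^{\mathcal Q(k)}\,\big|\,c\big].\tag{3.2}$$

The sum is over partitions of $\{1,\dots,k\}$, and $\mathcal Q(l)$ is the number of the block containing $l$. Fix unit tensors $A_I$. Then $M^{-(k-|\mathcal I|)/2}(T,\bigotimes A_I)$ is the same linear combination of the terms $\mathbb E[s(c)\prod_IW_I]$, where

$$W_I=M^{-(|I|-1)/2}(A_I,Z_I),\qquad Z_I=\bigotimes_{l\in I}\xi^{\mathcal Q(l)}.$$

Apply $A_I$ to one factor of $Z_I$ and bound the others by their norms. By (3.1) and Hölder's inequality, each $W_I$ is bounded in every $L^p$. This proves the first claim. It also shows that a term is small as soon as one of its factors is small in $L^2$.

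Suppose that some block $I$ has $d\ge3$ elements. With an independent copy $Z_I'$, Hölder's inequality and (3.1) give

$$\mathbb E(A_I,Z_I)^2\le\|\mathbb E\,Z_I\otimes Z_I\|_2=\big(\mathbb E(Z_I,Z_I')^2\big)^{1/2}\le CM^{d/2}.$$

So $\|W_I\|_{L^2}\le CM^{(2-d)/4}\le CM^{-1/4}$ for every $\mathcal Q$, and we are done.

Otherwise some block has two elements, say $I=\{1,2\}$. The conditional second moment matrices of $\xi$ have norm at most $CJ$. Hence $\|W_I\|_{L^2}\le CJM^{-1/2}$ if $\mathcal Q(1)\ne\mathcal Q(2)$. If $\mathcal Q(1)=\mathcal Q(2)$, then $W_I$ is within $\Delta(c)$ in $L^2$ of

$$w(c)=M^{-1/2}\,\mathbb E[(\xi,A_I\xi)\mid c].$$

Up to an error $C\Delta'$, we may therefore keep only the latter partitions and replace $W_I$ by $w(c)$.

These are the partitions of the set of $k-1$ elements obtained by merging $1$ and $2$. By (3.2), the remaining sum is, given $c$, a contraction of the joint cumulant of $w(c)$ with $k-2$ copies of $\xi$. Now $w(c)$ is constant given $c$, and $k-2\ge1$. So this cumulant vanishes. ∎

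We use the following result.

**Theorem 3.3** (Latała [L, Theorem 1]). *Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian vectors and let $p\ge2$. Up to factors depending only on $k$, the norm $\|T(\gamma_1,\dots,\gamma_k)\|_{L^p}$ is bounded above and below by $\sum_{\mathcal I}p^{|\mathcal I|/2}\|T\|_{\mathcal I}$.*

Let $\mathcal G_T=\{T(\cdot,z_2,\dots,z_k):z_2,\dots,z_k\in\mathbb B\}\subset\mathbb R^M$.

**Corollary 3.4.** *For $T$ as in Proposition 3.2 and $2/M\le\theta\le1$,*

$$\mathbb E\sup_{v\in\mathcal G_T}(v,\gamma_1)\le C\sqrt M\,\big(\sqrt\theta+\theta^{-k/2}\Delta'\big).$$

**Proof.** Apply the lower bound of Theorem 3.3 conditionally on $\gamma_1$, keeping only the partition into singletons. Then apply the upper bound to the whole chaos. This gives

$$p^{(k-1)/2}\,\mathbb E\sup_{v\in\mathcal G_T}(v,\gamma_1)\le C\sum_{\mathcal I}p^{|\mathcal I|/2}\|T\|_{\mathcal I}.$$

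Take $p=\theta M$ and insert Proposition 3.2. ∎

## 4. The central limit theorem in all directions

**Proof of Theorem 2.2 (i).** Let $\mathcal G$ be the union of the sets $\mathcal G_T$, over $3\le k\le n$ and all signs $s$, together with the vectors $\mathbb E[s(c)\kappa_1^c]$. The elements of $\mathcal G$, and the vectors $\mathbb E[s(c)\Sigma_c]x$ with $|x|\le2$, have norm at most some $D=D(K,n)$. It is essential that $D$ does not depend on the number of types.

Let $\eta=(8n^3D^2)^{-1}$. In Corollary 3.4, choose first $\theta$ small, then a typing of small defect by Lemma 3.1, and then $M$ large. By Sudakov's minoration [LT], each $\mathcal G_T$ has a $\frac1{2n}$-net with at most $e^{\eta M/2}$ points. There are at most $n2^J$ tensors $T$. So for large $M$ there is a $\frac1{2n}$-net $\mathcal N\subset\mathcal G$ with $|\mathcal N|\le e^{\eta M}$. Put

$$\mathcal N(x)=\mathcal N\cup\{\mathbb E[s(c)\Sigma_c]x:\ s\text{ a choice of signs}\}.$$

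Given $z\in\mathbb B$, start from $x=0$. As long as some $v\in\mathcal N(x)$ has $(z-x,v)>\frac1{2n}$, replace $x$ by $x+v/(2nD^2)$. Each step lowers $|z-x|^2$ by at least $(2nD)^{-2}$. Hence $|z-x|\le1$ and $|x|\le2$ throughout, and the procedure stops after at most $4n^2D^2$ steps.

At the end, $(z-x,v)\le1/n$ for all $v\in\mathcal G\cup\mathcal N(x)$. Optimizing over the signs gives (2.3), so $z\in A_n(x)$. For large $M$, the number of possible outcomes $x$ is at most

$$\big(|\mathcal N|+2^J+1\big)^{4n^2D^2}\le e^{M/n}.\qquad∎$$

**Proof of (ii).** Put $y^l=z^l-x$, and compare the joint cumulants of the two vectors given $c$.

- At order one they differ by $\kappa_1^c(y^l)$.
- At order two they differ by $\kappa_2^c(y^l,x)+\kappa_2^c(y^{l'},x)$.
- At order $k\ge3$ they differ by $\kappa_k^c(z^{l_1},\dots,z^{l_k})-\kappa_k^c(x,\dots,x)$. This is a telescoping sum of $k$ terms, each having some $y^l$ as an argument.

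By (2.3), each difference of order $k\le n$ has expected modulus at most $k2^k/n$.

Suppose that the claim fails by $\epsilon>0$ along a sequence of examples with $n\to\infty$. Then the two conditional expectations of $\phi$ given $c$ differ by at least $\epsilon/2$ with probability at least $\epsilon/4$. By Markov's inequality we can choose such a type for which, in addition:

- $\mathbb E[\exp((\xi,z^l)^2/K^2)\mid c]\le C\ell/\epsilon$ for all $l$;
- all cumulant differences up to order $k_n$ are at most $n^{-1/2}$, where $k_n\to\infty$ slowly.

Along a subsequence, the conditional law of the first vector converges, with all its moments, to a sub-Gaussian law. That law is determined by its moments, and the moments of the second vector have the same limits. So both vectors have the same weak limit, which is a contradiction. ∎

**Proof of (iii).** Under (Q), the proof of (i) applies to the single type, by Lemma 3.1.

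Conversely, suppose that the single type is $n$-regular, with $4\le n\le M$. The seminorm $\|y\|_*=\sup_{z_l\in\mathbb B}|\kappa_4(y,z_2,z_3,z_4)|$ is $C(K)$-Lipschitz. Let $y,y'$ be independent and uniform on the unit sphere. For some $x$ we have $\mathbb P(\|y-x\|_*\le1/n)\ge e^{-M/n}$. Concentration on the sphere gives $\mathbb E\|y-x\|_*\le C/\sqrt n$, and by symmetry $\mathbb E\|y\|_*\le C/\sqrt n$.

For symmetric $A$ with $\|A\|\le1$ and $\bar\xi=\xi-\mathbb E\xi$, it follows that

$$\operatorname{Var}(\bar\xi,A\bar\xi)=M^2\,\mathbb E\,\kappa_4(y,Ay,y',Ay')+2\operatorname{tr}(A\Sigma)^2\le CM^2/\sqrt n+CM.$$

Centering changes the standard deviation by $O(1)$ only. As $n$ is arbitrary, (Q) holds. ∎

## 5. Transfer to Gaussian patterns

In this section $C$ depends only on $K$ and $\alpha$, while the terms $o(1)$, for $N\uparrow\infty$, may also depend on $J$. The vector $g$ need not satisfy (H), so we begin with a truncation estimate.

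**Lemma 5.1.** *Let $L\ge1$, and let either $\zeta_i=\xi_i$ for all $i$ or $\zeta_i=g_i$ for all $i$. Then*

$$\mathbb E\sup_{y\in\mathbb B}\frac1N\sum_i\big(|(\zeta_i,y)|-L\big)_+\le CL^{-1/3}+o(1).$$

**Proof.** Let $\Xi$ be the matrix with rows $\xi_i$. By (H), $\mathbb E\exp(|\Xi y|^2/K^2)\le2^N$ for $y\in\mathbb B$. A union bound over a $\frac12$-net shows that $\|\Xi\|^2/N$ is bounded in every $L^p$, and is at most $C$ with probability tending to one. The first case follows from $(|t|-L)_+\le t^2/L$.

In the second case, $N$ times the supremum equals

$$\max_{s\in\{0,\pm1\}^N}\Big\{\Big|\sum_is_ig_i\Big|-L\sum_i|s_i|\Big\}.$$

Condition on the types $c_i$, and put

$$\Lambda=\frac1N\Big\|\sum_i\Sigma_{c_i}\Big\|,\qquad\Lambda'=\frac1{N^3}\sum_i(\operatorname{tr}\Sigma_{c_i})^2.$$

We have $\mathbb E\Lambda'\le C$. The law of large numbers for the types gives $\mathbb E\Lambda\le C+o(1)$.

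There are at most $(2e/\theta)^{\theta N}$ vectors $s$ with $\theta N$ non-zero entries. For each of them, $|\sum s_ig_i|$ has mean at most $N(\theta\Lambda')^{1/4}$ and is a $\sqrt{N\Lambda}$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, the conditional expectation of the maximum is at most

$$N\max_\theta\big\{C\theta^{1/4}\big(\Lambda'^{1/4}+\Lambda^{1/2}\big)-L\theta\big\}+\sqrt{2N\Lambda\ln(N+1)}.$$

Use $\max_\theta(D\theta^{1/4}-L\theta)\le D^{4/3}L^{-1/3}$ and take expectations. ∎

**Proposition 5.2.** *Let $\epsilon>0$. For $n\ge n_0(\epsilon,K,\alpha)$ and $N$ large:*

*(a) for all $|x|\le 2$ and all Borel sets $A\subset A_n(x)$, $\ |\mathbb EF_N(A)-F_N^\circ(x,A)|\le\epsilon$;*

*(b) for every cover $\mathcal A$ of $\mathbb B$ by at most $e^{M/n}$ Borel sets, $\ \mathbb E\,|F_N-\max_{A\in\mathcal A}\mathbb EF_N(A)|\le\epsilon$.*

**Proof.** Clip the second argument of $U$ to $[-L,L]$. By Lemma 5.1, the resulting errors are bounded, uniformly in $A$, by random variables of mean $CL^{-1/3}+o(1)$. We fix $L$ large and assume from now on that $|U|\le L$.

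(b) We have $0\le F_N-\max_AF_N(A)\le M/(nN)$. Changing one $\xi_i$ changes $F_N(A)$ by at most $2L/N$. The bounded differences inequality and a union bound give

$$\mathbb E\max_{A\in\mathcal A}|F_N(A)-\mathbb EF_N(A)|\le CL/\sqrt n+o(1).$$

(a) We first reduce to operations of the form

$$\mathcal M_A(f)=b^{-1}\ln\int_Ae^{bf}\,d\nu,$$

with $b\ge1$ depending only on $\epsilon$, $K$ and $\alpha$. Only the supremum needs an argument. Cut $A$ into at most $(C/\gamma)^M$ sets of diameter at most $\gamma$. In each set keep one point where $V$ is within $\gamma$ of its infimum. By Lemma 5.1 with $L=1$, this changes both mean free energies by at most $C\gamma$. Replacing the maximum over these points by the soft maximum with parameter $b$ costs at most $Cb^{-1}\ln(C/\gamma)$.

Now replace the processes $X_i(z)=(\xi_i,z)$ by $X_i^\circ(z)=(\xi_i,x)+(g_i,z-x)$, one site at a time. At step $i$ the mean free energy changes by $N^{-1}\mathbb E[\Theta(X_i^\circ)-\Theta(X_i)]$, where

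$$\Theta(X)=\ln\Big\langle\big\langle e^{bU(\sigma_i,X(z))}\big\rangle_\sigma^{1/b}\Big\rangle.$$

Here $\langle\cdot\rangle$ is a probability measure on the spins and $\langle\cdot\rangle_\sigma$ is a probability measure on $z\in A$. Both are built from the other sites, so they are independent of $X_i$ and $X_i^\circ$.

Sample $k$ configurations $\sigma$, and for each of them $k$ points $z$. Let $\Theta_k$ be the expression $\Theta$ with empirical averages. The integrands are bounded away from $0$ and $\infty$, so for every $X$ the mean of $|\Theta_k-\Theta|$ over the sample is at most $C(b,L)k^{-1/2}$.

Given the sample, $\Theta_k$ is a bounded Lipschitz function of the values of $X$ at $k^2$ points of $A_n(x)$. Theorem 2.2 (ii) yields

$$\big|\mathbb E[\Theta(X_i^\circ)-\Theta(X_i)]\big|\le C(b,L)\,k^{-1/2}+C(b,L,k)\,\varepsilon_n.$$

Sum over $i$, and choose first $k$ and then $n$ large. ∎

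**Proof of Theorem 2.3.** Apply (b) to a cover by cells, and (a) to each cell. This identifies $F_N$ with the maximum of $F_N^\circ(x,A_n(x))$ over the centers of the cover. Other centers add nothing, since $F_N^\circ(x,A_n(x))\le\mathbb EF_N+\epsilon$ by (a). ∎

## 6. The Hopfield Hamiltonian

**Proof of Theorem 2.4.** Let $\nu=\mathcal N(0,\frac\beta N\mathbb 1)$. The Hubbard–Stratonovich identity reads

$$e^{\beta N|m|^2/2}=\int e^{N(z,m)}\,\nu(dz).$$

Given $\sigma$, the Gibbs law of $z$ is $\mathcal N(\beta m,\frac\beta N\mathbb 1)$, and $|m|\le\|\Xi\|/\sqrt N$. So restricting $z$ to a ball of large fixed radius $R$ changes $F_N$ by $o(1)$ in $L^1$. We use Sections 4 and 5 with this ball in place of $\mathbb B$, which amounts to rescaling $\xi$. By (Q) we may work with a single type. Constants may now depend on $\beta$.

Let $\mathcal V$ be the span of the eigenvectors discarded in the definition of $\Sigma^\tau$, and let $\Pi$ be the projection on it. Then $\dim\mathcal V\le C\tau M$. Put

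$$A'(x)=\{z\in A_n(x):\ |(z-x,x)|\le1/n,\ |\Pi(z-x)|\le1/n\}.$$

In the algorithm of Section 4, add to $\mathcal N(x)$ the vectors $\pm x$ and a fine net of the unit ball of $\mathcal V$. For $\tau\le\tau_0(n)$ the count is unaffected, so at most $e^{M/n}$ of the sets $A'(x)$ cover the ball. By Proposition 5.2, $F_N$ is then close in $L^1$ to $\sup_xF_N^\circ(x,A'(x))$, with an error that vanishes as $n\uparrow\infty$.

For $z=x+y\in A'(x)$ we have

$$\nu(dz)=e^{-N|x|^2/2\beta+O(N/n)}\,\nu(dy),\qquad\big|\Sigma^{1/2}y-(\Sigma^\tau)^{1/2}y\big|\le C(\sqrt\tau+1/n).$$

Hence, up to an error $C(\sqrt\tau+1/n)$, the quantity $F_N^\circ(x,A'(x))$ equals

$$-\frac{|x|^2}{2\beta}+\frac1N\,\mathbb E\ln\mathbb E_\sigma\int_{A'(x)-x}\exp\Big(\sum_i\sigma_i\big[(\xi_i,x)+(g_i,y)\big]\Big)\nu(dy),\tag{6.1}$$

where now $g_i\sim\mathcal N(0,\Sigma^\tau)$. Without the restriction on $y$, the second term is $G_N^\tau(x)$. This proves the upper bound on $F_N$.

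For the lower bound we show that the restriction costs $o(1)$. Since $G_N^\tau$ is $K$-Lipschitz, only $|x|\le2\beta K$ matters. Consider the law of $y$ under the unrestricted Gibbs measure, averaged over the disorder.

- For $R$ large, $|x+y|\le R$ with probability tending to one.
- On the kernel of $\Sigma^\tau$, which contains $\mathcal V$, the vector $y$ is $\mathcal N(0,\frac\beta N\mathbb 1)$. So $|\Pi y|\le1/n$ with probability tending to one, if $\tau\le\tau_0(n)$.
- The law is invariant under the rotations of each of the other eigenspaces. There are at most $C/\tau$ of them, each of dimension at least $\tau^2M$.

By Lemma 3.1 and Corollary 3.4, the set $\mathcal G\cup\{\pm x,\pm\Sigma x\}$ has Gaussian width $o(\sqrt M)$. By the three properties above, the supremum of $(v,y)$ over this set tends to zero in probability. Thus $x+y\in A'(x)$ with probability tending to one, uniformly in $x$.

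The same argument gives $\nu(A'(x)-x)\to1$. So the restricted and unrestricted free energies are both bounded in $L^2$, and their difference tends to zero in probability. Therefore (6.1) equals $G_N^\tau(x)-|x|^2/2\beta+o(1)$. ∎

## 7. Concavity and the variational formula

By Theorem 2.3, Theorem 2.5 is a consequence of the following statement about the Gaussian model. From now on constants may depend on $J$.

**Proposition 7.1.** *In the setting of Theorem 2.5, uniformly in the law of $\xi$, the $J$-typing, $E$, $|x|\le2$ and $A\subset\mathbb B$,*

$$F_N^\circ(x,A)=\inf_{\mathcal B}\,\max_{B\in\mathcal B}\,\mathcal P(x,B)+o(1),$$

*where $\mathcal B$ runs over the partitions of $A$ into at most $N^2$ sets.*

### 7.1. The enriched model

Round $(\xi,x)$ to finitely many values, with a small $L^1$-error. Call a *block* the set of sites with a given type and a given rounded field. At a cost $o(1)$ we may give the blocks their expected sizes; rounding these to integers is immaterial. There are then $N_j=\pi_jN$ sites of type $j$.

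The *slice* $\mathcal S_a$ consists of the configurations with prescribed block magnetizations $a$. On a slice the field term is constant, and up to rounding it equals $N\,\mathbb E[a(\xi)(\xi,x)]$.

Flipping $\gamma N$ spins changes the Hamiltonian by $O(\sqrt\gamma N)$, and Hamming balls of radius $\gamma N$ have small entropy. So, up to an arbitrarily small error, $F_N^\circ$ is the maximum of the mean free energies of the slices over a fixed finite grid of $a$. The same grid suffices in the definition of $\mathcal P$. Indeed, $\varphi_a(q)$ is concave in $a$, so $a(\xi)$ may be averaged over blocks, and it is continuous in $a$, uniformly over bounded paths.

Fix such an $a$ and a finite set $B$. For $\eta\in\mathbb R^N$ and $w\in\mathbb R^M$, let

$$\Psi_t(\eta,w)=\ln\,2^{-N}\sum_{\sigma\in\mathcal S_a}\exp\Big((\eta,\sigma)+NE_{x,B}\Big(w+\frac{\sqrt t}N\sum_i\sigma_ig_i\Big)\Big).$$

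Let $\Gamma$ be the block diagonal path equal to $q_j$ on each coordinate of $\eta$ of type $j$, and to $\Gamma_{\mathbf r}$ on $w$. Define

$$f_B(t,\mathbf q,\mathbf r)=\frac1N\,\mathbb E\,\mathsf P_\Gamma\Psi_t-\frac12\sum_j\pi_jq_j(1).\tag{7.1}$$

We work on the convex set $\mathcal D$ where $t\in[0,1]$, $r_j(1)=1-t$ and $q_j(1)\le\bar q+1$. It is totally bounded for the $L^1$-distance.

The value $f_B(1,0,0)$ is the mean free energy of the slice without the field term. At $t=0$ the model decouples:

$$f_B(0,\mathbf q,\mathbf r)=\mathbb E\,\varphi_{a(\xi)}(q_c)+\frac1N\mathsf P_{\Gamma_{\mathbf r}}(NE_{x,B})+o(1).\tag{7.2}$$

Here we used that $\varphi_a(q)$ is the limiting value, per site, of (7.1) for non-interacting Ising spins with magnetization $a$; see [BM, Proposition 7.5] or [BCHIM, Section 7].

We recall the standard calculus for (2.5); see [Gu, AC] and [BCHIM, Section 3]. When differentiating we smooth $E_{x,B}$ by a convolution at an arbitrarily small scale, on which no estimate depends.

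Let $(\eta_u,w_u)$ be the optimally controlled process in (2.4), with filtration $\mathcal F_u$. At time $1$, sample $\sigma$ from the Gibbs measure in $\Psi_t$, and let $y$ be the gradient of $E_{x,B}$ at the corresponding argument. Let $\langle\cdot\rangle_u$ be the average over two copies that agree up to time $u$ and are then conditionally independent. Put

$$R_j=\frac1{N_j}\sum_{i\text{ of type }j}\sigma_i\sigma_i',\qquad Q_j=(y,\Sigma_jy').$$

Along segments in $\mathcal D$, Gaussian integration by parts gives

$$df_B=-\frac12\sum_j\pi_j\int_0^1\mathbb E\big\langle R_jQ_j\,dt+R_j\,dq_j(u)+Q_j\,dr_j(u)\big\rangle_u\,du.\tag{7.3}$$

The diagonal terms cancel, because $t+r_j(1)$ is constant and because of the last term of (7.1). In particular, $f_B$ is uniformly Lipschitz. The functions

$$\tilde r_j(u)=\mathbb E\langle R_j\rangle_u,\qquad\tilde q_j(u)=\mathbb E\langle Q_j\rangle_u$$

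are second moments of martingales. They are therefore non-decreasing, with values in $[0,1]$ and $[0,\bar q]$ respectively.

### 7.2. Pieces with a concave free energy

The next lemma is a form of [BCHIM, Proposition 5.5] in which a multiplier takes the place of the symmetry group.

**Lemma 7.2.** *Let $Z$ be a log-concave random vector in $\mathbb R^d$, and let $X$ be an independent centered Gaussian vector with covariance $S$. Then*

$$S\mapsto\inf\Big\{\mathbb E\max_l\,(X_l+Z_l+h_l):\ \sum_lh_l=0\Big\}$$

*is concave.*

**Proof.** A $C^2$ function $H$ with positive definite matrix values is called *N-log-concave* if, for all vectors $v_1,v_2,\dots$,

$$\sum_{k,l}\big[(\partial_{kl}H\,v_k,v_l)-(H^{-1}\partial_kH\,v_k,\partial_lH\,v_l)\big]\le0.$$

This property is preserved under multiplication by a positive log-concave function. By Raufi's theorem [R], in the form of [CE, Theorem 1], it is also preserved when some variables are integrated out, provided the integral converges absolutely.

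Suppose $H=\nabla^2\phi$. Let $D$ be the symmetric part of the matrix with columns $v_k$, and let $\mathcal L_b=\frac12\operatorname{tr}(D\nabla^2)+(b,\nabla)$. Then the sum above equals $4\min_b\mathcal L_b^2\phi$.

By approximation and scaling, we may take $S$ positive definite and replace the maximum by $\ln\sum_l\exp$. Subtracting the last coordinate leads to $\phi(\xi)=\ln(1+\sum_{l<d}e^{\xi_l})$, whose Hessian $H$ is positive definite. With $p=\nabla\phi$ and $b=b'-\frac12\operatorname{diag}D$, one computes

$$\mathcal L_b\phi=(b',p)-\tfrac12(p,Dp),$$

$$\mathcal L_b^2\phi=\big(b'-Dp,\,H(b'-Dp)\big)-\tfrac12\operatorname{tr}(DHDH).$$

At any given point the choice $b'=Dp$ makes this non-positive. So $H$ is N-log-concave.

The reduced vector $X+Z$ has a smooth positive log-concave density. By Raufi's theorem, $\bar\phi(h)=\mathbb E\,\phi(X+Z+h)$ also satisfies $\min_b\mathcal L_b^2\bar\phi\le0$. By the heat equation, $\mathcal L_b^2\bar\phi$ is the second derivative of $\bar\phi$ along $(S+sD,\,h+sb)$. In the reduced variables we minimize $\bar\phi(h)-\frac1d\sum_lh_l$ over all $h$. At the minimizer, $\min_b\mathcal L_b^2\bar\phi$ is the second derivative of the minimum in the direction $D$. ∎

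**Lemma 7.3.** *Let $\delta>0$, and let $B$ be a finite set on which $E^*$ oscillates by at most $C_0$. Then $B$ has a partition into $O(1+\ln|B|)$ sets $B'$ such that, for every $a$ in the grid, $f_{B'}$ is within $\delta$ of a concave function on $\mathcal D$. The implied constant does not depend on $N$ or $B$.*

**Proof.** For $h:B'\to\mathbb R$, let $f_{B',h}$ be defined with $E^*-h$ in place of $E^*$. We claim that $\hat f_{B'}=\inf_{\sum h=0}f_{B',h}$ is concave.

Approximate the paths by step functions on a common grid, and represent $\mathsf P_\Gamma$ by a Poisson–Dirichlet cascade [P]. Keep a large finite number of the highest points at each vertex, in uniformly random order. As observed in [BCHIM, Section 5], the logarithms of the unnormalized weights are then jointly log-concave, and their law is invariant under the automorphisms of the tree.

Adding independent Gumbel variables, indexed by the leaf and by $\sigma$, turns the logarithm of the sum into an expected maximum, up to a constant. We are now in the setting of Lemma 7.2, with indices (leaf, $\sigma$, $z$) and a covariance that is linear in $(t,\mathbf q,\mathbf r)$. The permutations within blocks act transitively on $\mathcal S_a$. By convexity in the multiplier and symmetry, the multiplier may be taken to depend on $z$ only. The infimum passes to the limit in these approximations, since the functions of $h$ are uniformly Lipschitz and coercive. This proves the claim.

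It remains to find sets on which $\hat f$ is close to $f$. The function $f_{B'}$ increases with $B'$, and its values for any two non-empty subsets of $B$ differ by at most some $C_1$. Fix a finite $\delta$-net of $\mathcal D$, and put $\varrho=\delta/(\delta+C_1)$.

Start from $B$. Whenever the current set has a subset of relative size at least $\varrho$ for which $f$ drops by more than $\delta$, at some point of the net and for some $a$, pass to that subset. This can happen only a bounded number of times. So the final set $B'$ contains a fixed fraction of $B$.

Let $\sum_{B'}h=0$. If $\max h>C_1$, a single point shows that $f_{B',h}\ge f_{B'}$. Otherwise the set $\{h\ge-\delta\}$ has relative size at least $\varrho$, and so $f_{B',h}\ge f_{B'}-2\delta$ on the net. Thus $0\le f_{B'}-\hat f_{B'}\le C\delta$ on $\mathcal D$. Remove $B'$, repeat, and rename $\delta$. ∎

### 7.3. Concentration of the overlap

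Let $\mathcal D_\theta$ be the part of $\mathcal D$ where $q_j'\ge\theta$ for all $j$.

**Lemma 7.4.** *For every $\theta>0$ there is $\delta>0$ with the following property. Suppose that $N$ is large and that $f_B$ is within $\delta$ of a concave function. Let $p,p'\in\mathcal D_{\theta/2}$ be at distance at most $\delta$. Then, with $\tilde r_j$ computed at $p$ and the average taken at $p'$,*

$$\int_0^1\mathbb E\big\langle|R_j-\tilde r_j(u)|\big\rangle_u\,du\le\theta.$$

**Proof.** We work at $p'$ and first fix the $g_i$. All vectors in $\mathbb R^N$ are restricted to the sites of type $j$. Let $\Phi$ solve (2.5) with terminal value $\Psi_t$. Along the optimal process, put

$$X_u=\nabla_\eta\Phi=\mathbb E[\sigma\mid\mathcal F_u],\qquad H_u=\nabla_\eta^2\Phi,\qquad\rho_u=|X_u|^2/N_j.$$

*Step 1.* Itô's formula gives

$$H_u\ge u\operatorname{Cov}(\sigma\mid\mathcal F_u),\qquad\frac\theta2\int_0^1\mathbb E\|H_u\|_2^2\,du\le N.$$

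The conditional variances of $R_j$ and of $(\sigma,X_u)/N_j$ given $\mathcal F_u$ are at most $C\|\operatorname{Cov}(\sigma\mid\mathcal F_u)\|/N$. So both variables differ from $\rho_u$ by $o(1)$, on average over $u$.

*Step 2.* Let $\omega$ be smooth, with $\omega(0)=\omega(1)=0$, and put

$$Y=\int_0^1\frac{\omega'}{q_j'}\,(\sigma,d\eta_u),\qquad\bar Y=Y+\int_0^1\omega\,(\sigma,X_u)\,du.$$

By Girsanov's formula, the joint density of $\sigma$ and the process, relative to the uncontrolled process, is the Boltzmann weight in $\Psi_t$ times $\exp(-\int_0^1\Phi\,du)$. Integrate by parts along the shift $\eta_u\mapsto\eta_u+\omega(u)\sigma$, with $\bar Y$ as test function. This yields

$$\mathbb E\bar Y^2=N_j\int\frac{\omega'^2}{q_j'}\,du+\mathbb E\int\omega^2\,(\sigma,H_u\sigma)\,du=O(N^{3/2}).$$

Hence $Y/N=-\pi_j\int\omega\rho\,du+o(1)$ in $L^1$.

*Step 3.* Let $\chi(\lambda)$ be the quantity (7.1) before averaging over the $g_i$, with $q_j$ replaced by $q_j+2\lambda\omega$. Up to $O(\lambda^2)$, this replacement amounts to multiplying $d\eta_u$ by $1+\lambda\omega'/q_j'$.

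For the optimal control at $\lambda=0$, the bracket in (2.4) equals its mean plus a stochastic integral of size $O(\sqrt N)$. Condition on an event $\Omega\in\mathcal F_1$ of probability at least $\epsilon$. This adds to $W$ a drift of mean energy at most $2\ln(1/\epsilon)$ [F], whose effect on $\Psi_t$ is $O(\sqrt N)$. Use the old control as a trial control for $\chi(\lambda)$ under the conditioned law. Since $\Psi_t$ is convex in $\eta$, Step 2 gives

$$\chi(\lambda)\ge\chi(0)-\lambda\pi_j\,\mathbb E\Big[\int\omega\rho\,du\ \Big|\ \Omega\Big]-C\lambda^2-o(1)\tag{7.4}$$

for small $\lambda$ of either sign. Here $C$ depends on $\omega$ and $\theta$.

By Gaussian concentration in the $g_i$, the three numbers $\chi(0)$ and $\chi(\pm\lambda)$ are, with high probability, within $C\delta+o(1)$ of the corresponding values $f^0,f^\pm$ of $f_B$ around $p$. By assumption, $f^++f^-\le2f^0+4\delta$. Since $\Omega$ is arbitrary, (7.4) shows that, with probability tending to one,

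$$\Big|\pi_j\int\omega\rho\,du+\frac{f^+-f^0}\lambda\Big|\le C\Big(\lambda+\frac\delta\lambda\Big).$$

This also holds for $p'=p$. So $\int\omega\rho\,du$ is close in $L^1$ to $\int\omega\tilde r_j\,du$ when $\lambda$ and $\delta/\lambda$ are small.

*Step 4.* As $X$ is a martingale, $\mathbb E|\rho_v-\rho_u|\le2(\mathbb E\rho_v-\mathbb E\rho_u)^{1/2}$ for $u\le v$. Divide $[0,1]$ into $d$ equal intervals, and take a smooth probability density $\omega$ supported in each. Then $\rho$ and $\tilde r_j$ are within $2/\sqrt d$, in $L^1$, of the step functions formed by their $\omega$-averages. Choose $d$, then $\lambda$, then $\delta$. ∎

### 7.4. The formula

**Lemma 7.5.** *Let $\theta>0$. If $N$ is large and $f_B$ is close enough to a concave function, then*

$$\Big|f_B(1,0,0)-\inf_{\mathbf r}\,\sup_{\mathbf q}\Big\{f_B(0,\mathbf q,\mathbf r)+\frac12[\mathbf q,\mathbf r]\Big\}\Big|\le C\theta,$$

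*where $r_j(1)=1$ and $q_j(1)\le\bar q$.*

**Proof.** Let $p\in\mathcal D_\theta$. By (7.3) and Lemma 7.4, at points of $\mathcal D_{\theta/2}$ within distance $\delta$ of $p$, and in bounded directions,

$$df_B=-\tfrac12\big([\tilde{\mathbf q},\tilde{\mathbf r}]\,dt+[d\mathbf q,\tilde{\mathbf r}]+[\tilde{\mathbf q},d\mathbf r]\big)+O(\theta).\tag{7.5}$$

Here $\tilde{\mathbf r}$ is frozen at $p$, while $\tilde{\mathbf q}$ is taken at the current point. Write $\mathbf e$ for the family of paths $u\mapsto u$.

*Lower bound.* Let $p=(1-\theta,\theta\mathbf e,\theta\mathbf e)$, and choose $\mathbf r$ within $\theta$ of $\tilde{\mathbf r}$ in $L^1$. For any $\mathbf q$, follow the segment from $p$ to $(0,\mathbf q,\mathbf r)$. On an initial part, whose length does not depend on $N$ or $\mathbf q$, the slope (7.5) is $-\frac12[\mathbf q,\mathbf r]+O(\theta)$. If $f_B$ is close enough to a concave function, this implies

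$$f_B(0,\mathbf q,\mathbf r)\le f_B(1,0,0)-\tfrac12[\mathbf q,\mathbf r]+C\theta.$$

*Upper bound.* We use an adaptive interpolation, as in [CCM2]. Given $\mathbf r$, follow the curve $(1-s,\mathbf q_s,s\mathbf r)$, where $\mathbf q_s=\theta\mathbf e+\int_0^s\hat{\mathbf q}\,ds'$. We take $\hat{\mathbf q}$ constant on intervals short enough for (7.5) to hold, with $p$ the initial point of the interval. Then

$$\frac d{ds}\Big(f_B+\frac12[\mathbf q_s,\mathbf r]\Big)=\frac12\big[\tilde{\mathbf q}-\hat{\mathbf q},\ \tilde{\mathbf r}-\mathbf r\big]+O(\theta).$$

On each interval, let $\hat{\mathbf q}$ minimize $[\,\cdot\,,\tilde{\mathbf r}-\mathbf r]$, up to $\theta$, among the paths bounded by $\bar q$. Since $\tilde{\mathbf q}$ is an $L^1$-limit of such paths, the derivative is at least $-C\theta$. Integrating gives

$$f_B(1,0,0)\le f_B(0,\mathbf q_1,\mathbf r)+\tfrac12[\mathbf q_1,\mathbf r]+C\theta.$$

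Finally, $\mathbf q_1-\theta\mathbf e$ is bounded by $\bar q$. ∎

**Proof of Proposition 7.1.** Fix $\epsilon>0$ and $A\subset\mathbb B$. For every $B$, both $F_N^\circ(x,B)$ and $\mathcal P(x,B)$ are within a constant of $-\inf_BE^*$. So for large $C_0$, the part of $A$ where $E^*>\inf_AE^*+C_0$ can be kept as a single piece, which never attains the maximum of either quantity.

Cut the rest of $A$ into at most $(C/\gamma)^M$ sets of diameter at most $\gamma$. Represent each by a point where $E^*$ is within $\gamma$ of its infimum. For any union $B$ of these sets, this changes $E_{x,B}(m)$ by at most $\gamma(1+|m|)$. It therefore changes $F_N^\circ$ and, by (2.4), $\mathcal P$ by at most $C\gamma$.

Apply Lemma 7.3 to the representatives. By Lemma 7.5 and (7.2), we obtain $O(N)$ pieces $B$ with

$$|F_N^\circ(x,B)-\mathcal P(x,B)|\le\epsilon.$$

By Gaussian concentration, $F_N^\circ$ of a union of at most $N^2$ sets is the maximum over these sets, up to $o(1)$. So the partition just constructed has $\max_B\mathcal P(x,B)\le F_N^\circ(x,A)+\epsilon$. As $\mathcal P$ increases with the set, it also shows that

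$$F_N^\circ(x,A)\le\mathcal P(x,A)+\epsilon+o(1).$$

This inequality holds for every set. Applied to the members of an arbitrary partition $\mathcal B$, it gives $F_N^\circ(x,A)\le\max_{B\in\mathcal B}\mathcal P(x,B)+\epsilon+o(1)$. This proves Proposition 7.1, and with it Theorem 2.5. ∎
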